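# Optimization of Function Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free optimization of a function network when its graph is known but only a fixed subset of its nodes is observed. The $D$ decision variables range over a cube, and the node functions lie in a ball of the Matérn reproducing kernel Hilbert space with smoothness $\nu>1$. For scalar nodes arranged in series, each with its own $p$ decision variables, we determine the exponent of the minimax simple regret for every observed subset. This gives the exact number of nodes that must be observed to attain a given exponent. Notably, with three nodes, $p=1$ and $\nu\ge2$, intermediate outputs do not improve the exponent at all. We also treat arbitrary acyclic graphs when only the final output is observed. If $\nu\ge2$ and each node has at most two inputs, the effective dimension lies between $D/2$ and $D/2+1$, whatever the graph. Thus, in the worst case, network structure alone removes about half of the dimensions, and removing more requires intermediate observations.

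## 1 Introduction

We study the optimization of an objective computed by unknown functions $f_1,\dots,f_K$ placed on a directed acyclic graph. Astudillo and Frazier (2021) introduced Bayesian optimization (BO) of such function networks and reported large gains over standard BO. Their method has two advantages over the standard one: it knows that the objective is a network of low-dimensional functions, and it sees the output of every node. We ask how much each advantage is worth, and how many of the observations can be dropped.

Their vaccine manufacturing example illustrates the question. Three stages produce
$$y_1=f_1(x_1),\qquad y_2=f_2(x_2,y_1),\qquad y_3=f_3(x_3,y_2),$$
and $y_3$ is to be maximized. Drawing on expert knowledge of attainable yields, they argue informally that observing $y_1$ and $y_2$ divides the effective dimension by three. To make such comparisons precise, say that a problem has effective dimension $d$ if its best worst-case regret after $n$ evaluations is $n^{-\nu/d+o(1)}$, where $\nu$ is the smoothness. For an unstructured objective, $d$ is the number of decision variables (Bull, 2011).

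Suppose that $\nu\ge2$ and that each stage has three controls. We show that the effective dimension, which is 9 for an unstructured objective, is 6 when only $y_3$ is observed and 4 when all three outputs are observed. If each stage has one control, the corresponding numbers are 3, 2 and 2. In that case the entire gain in the exponent comes from structure.

These numbers are instances of our main result. Consider $K\ge2$ scalar nodes in series, each with $p$ private decision variables, and let $\nu>1$. The observed nodes cut the series into blocks. The effective dimension is exactly
$$p+\max\left\{1,\frac{m}{\min\{\nu,2\}}\right\},$$
where $m+p$ is the largest number of scalar inputs to a block. The lower bound holds for all adaptive randomized algorithms. The upper bound is the harder half, because the algorithm must exploit intermediate values that it never sees.

We also prove that about half of the dimensions remain on every graph with few inputs per node, when $\nu\ge2$ and only the final output is observed. For $1<\nu\le2$, we find the exact worst case over graphs with a given number of decision variables and a given bound on the inputs per node.

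## 2 Related Work

Our work belongs to grey-box BO. Astudillo and Frazier (2019, 2021) prove asymptotic consistency of expected improvement for composite functions and for function networks. Regret bounds for networks were later given by Kusakawa et al. (2022), Sussex et al. (2023), Li and Scarlett (2024), and Kudva and Paulson (2025). Li and Scarlett also prove algorithm-independent lower bounds for noise-free Matérn networks whose decision variables all enter at the first layer. These works assume that the intermediate outputs are observed. Buathong et al. (2024) allow nodes to be evaluated individually, whereas our hidden nodes are never accessible. For composite functions with a known outer function, Ye et al. (2026) draw the same distinction as we do between modeling the structure and observing it. We know of no earlier matching bounds for optimization with a prescribed set of hidden nodes.

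The closest mathematical work is that of Juditsky, Lepski and Tsybakov (2009). They estimate $f\circ G$ in the uniform norm under white noise, with $f$ univariate and $G$ of smoothness $\beta$. Their rates involve the dimension $1+(D-1)/\beta$, and their upper bounds cover smoothness at most two. We borrow two ideas from them: hiding a bump behind an additive inner function, and linearizing the inner function on an intermediate scale. Mayer, Ullrich and Vybíral (2015) show, relatedly, that ridge functions can be hard to recover from samples despite their small entropy. By contrast, the exponents for mean-square regression of compositions depend only on the individual nodes (Schmidt-Hieber, 2020).

Our upper bounds use a frequency expansion in the spirit of Bony (1981) and the restricted isometry theorem of Rudelson and Vershynin (2008). Recovery through universal discretization of the uniform norm follows Temlyakov (2023). Generalized de la Vallée Poussin kernels are studied in this context by Kashin, Konyagin and Temlyakov (2021), and random norming sets for hyperbolic crosses by Dai and Prymak (2026). We need a version for unknown unions of convex bodies, which we prove in Lemma B.1.

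## 3 Problem Setting

We use the notation of Astudillo and Frazier (2021). The domain is $\mathbb X=[0,1]^D$. Node $k$ reads the decision variables $I(k)\subset\{1,\dots,D\}$ and the outputs of its parents $J(k)\subset\{1,\dots,k-1\}$. Its value is the scalar
$$h_k(x)=f_k\big(x_{I(k)},h_{J(k)}(x)\big).$$
Node $K$ is the only leaf, and the objective is $g=h_K$. Every decision variable is read by some node. Node $k$ has $w_k=|I(k)|+|J(k)|\ge1$ inputs.

Fix $\nu>1$ and $B>0$, and write
$$\beta=\min\{\nu,2\}.$$
We assume that each $f_k$ has norm at most $B$ in the Sobolev space $H^{\nu+w_k/2}(\mathbb R^{w_k})$. Up to equivalence of norms, this is the reproducing kernel Hilbert space of the Matérn kernel with smoothness $\nu$. Our proofs also apply to balls of the Hölder space $C^\nu$.

Let $S\subset\{1,\dots,K\}$, with $K\in S$, be the set of observed nodes. An evaluation at $x$ returns $h_S(x)$ exactly. An algorithm knows the graph, $\nu$, $B$ and the budget $n$, and may be adaptive and randomized. With $g_n^*$ denoting the best objective value it observes, the minimax regret is
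$$R_n(S)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_K}\ \mathbb E\Big[\max_{\mathbb X}g-g_n^*\Big].$$

We say that the **effective dimension is at least $d$** if $R_n(S)\ge cn^{-\nu/d}$ for some $c>0$ and all $n$. It is **at most $d$** if, for every $\eta>0$, deterministic algorithms attain worst-case regret at most $C_\eta n^{-\nu/d+\eta}$ for all $n$. It **equals $d$** if both hold. Constants may depend on the graph, $\nu$ and $B$.

## 4 Optimization with Partial Network Observations

This section states our results. We give the exact exponent for serial networks (§4.1), deduce how many nodes must be observed (§4.2), and then turn to arbitrary graphs (§4.3).

### 4.1 Serial Networks

A *serial network* has $K\ge2$ nodes, decision vector $(x_1,\dots,x_K)$ with each $x_k\in[0,1]^p$, $p\ge1$, and
$$h_1=f_1(x_1),\qquad h_k=f_k(x_k,h_{k-1}),\quad k\ge2.$$
List the observed nodes as $k_1<\dots<k_{|S|}=K$, and put $k_0=0$. Block $j$ consists of nodes $k_{j-1}+1,\dots,k_j$. Apart from the $p$ decision variables of its last node, it has $m_j$ scalar inputs, where
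$$m_1=(k_1-1)p,\qquad m_j=(k_j-k_{j-1}-1)p+1,\quad j\ge2.$$

**Theorem 1.** *For every serial network, every observed set $S\ni K$ and every $\nu>1$, the effective dimension equals*
$$d(S)=p+\max\Big\{1,\ \frac1\beta\max_j m_j\Big\}.$$

The lower bound is proved in §A and the upper bound in §C. We describe the ideas for $\nu\ge2$ and target accuracy $\delta^\nu$.

Hidden nodes can compute the squared distance from their inputs to a secret point. The next observed node can respond only when this quantity is below $\delta$ and its own controls lie in a secret window of width $\delta$. Each input to the hidden nodes must then be searched at resolution $\delta^{1/2}$.

Conversely, on a cube of side $\delta^{1/2}$, every node is within $O(\delta)$ of an affine function. We show that the objective is then approximated on that cube by a function whose Fourier transform lives on a few thin convex sets. Such a function can be recovered without knowing these sets. Recovering the objective on every cube would still be too expensive. However, a maximizer can be moved along a level set of the last hidden node until it either lies on a sparse grid of lines or has a small gradient for that node. Searching only such locations gives the exact exponent.

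### 4.2 The Number of Nodes That Must Be Observed

Observing all nodes gives effective dimension $p+1$. The next result gives the cost of every attainable target.

**Corollary 1.** *In a serial network, let $d\ge p+1$, and put*
$$\ell_1=1+\Big\lfloor\frac{\beta(d-p)}p\Big\rfloor,\qquad \ell_2=1+\Big\lfloor\frac{\beta(d-p)-1}p\Big\rfloor .$$
*The smallest observed set with $d(S)\le d$ has $1+\lceil (K-\ell_1)^+/\ell_2\rceil$ elements.*

Indeed, $d(S)\le d$ holds exactly when the first block has at most $\ell_1$ nodes and every other block has at most $\ell_2$. Keeping the effective dimension bounded therefore requires observing a number of nodes proportional to $K$. When $p=1$ and $\nu\ge2$, the exponent of full observation is attained by $\lfloor K/2\rfloor$ well-placed nodes, and by no smaller set.

### 4.3 Arbitrary Graphs without Intermediate Outputs

**Theorem 2.** *Consider any function network whose nodes have at most $w$ inputs, and let $p=|I(K)|\ge0$ and $\nu>1$. If $S=\{K\}$, the effective dimension is*
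$$\text{at least}\quad p+\frac{D-p}\beta\qquad\text{and at most}\quad w+\frac{D-w}\beta .$$

The proof is in §A and §B. Neither exponent depends on the depth or the number of nodes. As a function of $D$ and $w$, the upper bound cannot be improved when $\nu\le2$, by the following example, which is constructed in §A.

**Proposition 1.** *For all $2\le w\le D$ and $\nu>1$, there is a graph with $D$ decision variables and at most $w$ inputs per node whose effective dimension, for $S=\{K\}$, is at least $w+(D-w)/\nu$.*

For $\nu>2$ and $2\le w\le D$, the upper bound can be improved by at most $1/2$. To see this, apply the lower bound in Theorem 2 to a graph with $p=w-1$.

## 5 Examples

The table applies Theorem 1 to serial graphs from Astudillo and Frazier (2021), with a cube as the domain and $\nu\ge2$. This includes their choice $\nu=5/2$. The entries describe the worst case on each graph, not their particular test functions.

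| Graph | $K$ | $p$ | Unstructured | Final output only | All nodes |
|---|---|---|---|---|---|
| Vaccine, one control per stage | 3 | 1 | 3 | 2 | 2 |
| Vaccine, three controls per stage | 3 | 3 | 9 | 6 | 4 |
| Manufacturing line | 4 | 1 | 4 | 2.5 | 2 |
| Alpine2 | 6 | 1 | 6 | 3.5 | 2 |

On the Alpine2 graph, observing nodes 2, 4 and 6 already gives effective dimension 2. The Rosenbrock graph with $D=5$ has shared decision variables, so Theorem 1 does not apply. Theorem 2 places its effective dimension between 3.5 and 4 when only the final output is observed.

## 6 Conclusion

We determined the minimax exponent of a serial function network with equally many controls per stage, for every set of observed nodes. For $\nu\ge2$, we also showed that structure alone halves the dimension on every graph, up to an additive term governed by the number of inputs per node.

These results have limitations. The upper bounds lose a factor $n^\eta$, their constants may grow quickly with the network, and the algorithms are not designed to be computationally practical. The bounds are worst-case, and do not describe average performance under a Gaussian process prior or the rate attained by expected improvement. Finally, the exact exponent of a general graph remains open within the interval of Theorem 2.

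## A Proofs of the Lower Bounds and Proposition 1

Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\phi(0)=1$. For a vector $v$, put $\phi(v)=\prod_i\phi(v_i)$. Scaling the Fourier transform gives
$$\big\|t^\nu\phi((\cdot-a)/t)\big\|_{H^{\nu+l/2}(\mathbb R^l)}\le\|\phi\|_{H^{\nu+l/2}(\mathbb R^l)},\qquad 0<t\le1. \tag{1}$$
In this section, the polynomial part of a node function is always multiplied by a fixed smooth, compactly supported cutoff. The cutoff equals one on all inputs that can occur.

We begin with a standard counting argument.

**Lemma A.1.** *Let $e_1,\dots,e_D\ge0$ have sum $d>0$. Suppose that, for all small $\delta>0$ and all $a\in\mathbb X$, there is a network with the following properties.*

1. *Its node norms are bounded independently of $\delta$ and $a$.*
2. *$g(a)=\delta^\nu$.*
3. *Outside the box $\{x:|x_i-a_i|<C\delta^{e_i}\text{ for all }i\}$, we have $g=0$ and $h_S=h_S^0$, where the function $h_S^0$ does not depend on $a$.*

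*Then the effective dimension is at least $d$.*

*Proof.* Replace $f_k(x,y)$ by $\tau_kf_k(x,(y_j/\tau_j)_{j\in J(k)})$. This multiplies $h_k$ by $\tau_k$. Dilations are bounded on Sobolev spaces, so we can choose $\tau_1,\dots,\tau_K>0$ successively, independently of $\delta$ and $a$, to make all norms at most $B$.

Take $\delta=cn^{-1/d}$, with $c$ small enough that there are $2n$ points $a$ with disjoint boxes. Fix the algorithm's random seed and answer its queries using $h_S^0$. The queries meet at most $n$ boxes. For each remaining $a$, the run on the corresponding network is identical, so its regret is at least $\tau_K\delta^\nu$. Averaging over $a$ and the seed gives $R_n(S)\ge\tau_K\delta^\nu/2$. ∎

*Proof of the lower bound in Theorem 2.* Put $r=\delta^{1/\beta}$. For $k<K$, define
$$f_k(x_{I(k)},y)=\sum_{j\in J(k)}y_j+
\begin{cases}
\|x_{I(k)}-a_{I(k)}\|_2^2,&\nu\ge2,\\[2pt]
\delta-\delta\,\phi\big((x_{I(k)}-a_{I(k)},\,y)/r\big),&\nu<2,
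\end{cases}$$
and let
$$f_K(x_{I(K)},y)=\delta^\nu\phi\big((x_{I(K)}-a_{I(K)},\,y)/\delta\big).$$
The norms are bounded by (1), since $\delta=r^\nu$ when $\nu<2$. At $x=a$, all nodes before $K$ vanish, so $g(a)=\delta^\nu$.

Each node before $K$ is nonnegative and at least as large as each of its parents. Suppose that $|x_i-a_i|\ge r$ for some $i\in I(k)$ with $k<K$. Then $h_k(x)\ge\delta$. Following a path from $k$ to $K$, we find a parent of $K$ with value at least $\delta$, so $g(x)=0$. Also, $g(x)=0$ if $|x_i-a_i|\ge\delta$ for some $i\in I(K)$. Lemma A.1 applies with $e_i=1$ on $I(K)$ and $e_i=1/\beta$ elsewhere. ∎

*Proof of the lower bound in Theorem 1.* First let node $K-1$ output one of its own decision variables, and set all earlier nodes to zero. Let $f_K$ be the bump in (1), with $t=\delta$, in all its $p+1$ inputs. Only $h_K$ depends on the location of the bump. Lemma A.1, with $C=2$ and $e_i=0$ for unused variables, gives the bound $p+1$. This also covers blocks with one node, for which $m_j\le1$.

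Now take a block $j$ with at least two nodes. If $j>1$, let node $k_{j-1}$ output one of its own decision variables, and set earlier nodes to zero. Let all nodes after $k_j$ copy their parent's output. The block is then a network with $m_j+p$ decision variables, of which its leaf reads $p$. Use the preceding proof's construction on this block. Observed nodes before the block do not depend on $a$, and all other observed nodes equal $g$. Lemma A.1 gives the bound $p+m_j/\beta$. ∎

*Proof of Proposition 1.* Let $E=\{w+1,\dots,D\}$. For $i\in E$ and $T\subset E$, use nodes with values
$$b_i=\delta\,\phi\Big(\frac{x_i-a_i}{\delta^{1/\nu}}\Big),\qquad y_T=x_1+\sum_{i\in T}b_i,$$
$$F_T=\delta^\nu\phi\Big(\frac{y_T-a_1-|E|\delta}{\delta},\frac{x_2-a_2}{\delta},\dots,\frac{x_w-a_w}{\delta}\Big),\qquad g=\sum_{T\subset E}(-1)^{|E\setminus T|}F_T .$$
Compute the sums using nodes with two inputs. Every node then has at most $w$ inputs, and the norms are bounded by (1).

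At $x=a$, only $T=E$ contributes, so $g(a)=\delta^\nu$. If some $b_i=0$, the terms indexed by $T$ and $T\cup\{i\}$, $i\notin T$, cancel. Thus $g(x)\ne0$ requires $|x_i-a_i|<\delta^{1/\nu}$ for all $i\in E$. It also requires some $F_T\neq0$, which forces $|x_i-a_i|<(|E|+1)\delta$ for all $i\le w$. Lemma A.1 completes the proof. ∎

## B Proof of the Upper Bound in Theorem 2

### B.1 Conventions

The space $H^{\nu+l/2}(\mathbb R^l)$ embeds in $C^{\nu'}(\mathbb R^l)$ for every noninteger $\nu'\in(1,\nu]$. Our exponents are continuous in $\nu$, and the upper bounds allow a loss $n^\eta$. In §B and §C we may therefore assume that **$\nu$ is not an integer and the node functions have bounded $C^\nu$ norms**. By the chain rule, each $\nabla h_k$ is bounded and $(\beta-1)$-Hölder, uniformly over the class.

Substituting $\sin^2(\pi x_i)$ for each decision variable preserves the graph and the range of $g$, and changes the norm bounds by a constant factor. After this *periodization*, all $h_k$ are $1$-periodic on $\mathbb R^D$.

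Fix an integer $M\ge1$. For $r\in\{1/2,1/4,\dots\}$, put
$$\delta=r^\beta,\qquad\epsilon=\delta^\nu,\qquad b=\delta^{-1/M},\qquad Q=[-\tfrac12,\tfrac12]^D .$$
Constants $C$ may depend on the graph, $\nu$, the norm bound and $M$, but not on $r$ or the node functions. Constants $q$ depend only on the graph and $\nu$, and in particular **not on $M$**. Both may change from line to line.

To prove that the effective dimension is at most $d$, it suffices to attain regret $C\epsilon$ with $Cb^q\delta^{-d}$ evaluations. Choosing the smallest affordable $r$ then gives regret $Cn^{-\nu/(d+q/M)}$, and $M$ is arbitrary.

The *spectrum* of a function is the support of its distributional Fourier transform, taken with characters $e^{2\pi i\xi\cdot z}$. For $s\ge1$, an *$s$-set* is an origin-symmetric compact convex set that can be covered by at most $s$ unit balls. A bounded function *has size $s$* if its spectrum lies in an $s$-set. We use two elementary facts.

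- A product of functions of sizes $s$ and $s'$ has size $Css'$, because spectra add.
- Suppose that $F$ is bounded on $\mathbb R^l$, with spectrum in the centered ball of radius $L\ge1$. The spectrum of $z\mapsto F(a+Az)$ lies in the image of that ball under $A^\top$. If $\|A\|\le C$, this function has size $CL^l$.

Let $\Phi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near zero. For $F$ on $\mathbb R^l$, write $F^{(L)}=F*(L^l\Phi(L\,\cdot))$. The moments of $\Phi$ of positive order vanish, so Taylor's formula gives
$$\|F^{(L)}\|_\infty\le C\|F\|_\infty,\qquad\|F-F^{(L)}\|_\infty\le C_\mu L^{-\mu}\|F\|_{C^\mu}\quad(\mu>0). \tag{2}$$
For $1<H\le1/\delta$, we have the telescoping sum
$$F^{(H)}=F^{(\min\{b,H\})}+\sum_{L\in\{b,b^2,\dots\},\ L<H}\big(F^{(\min\{bL,H\})}-F^{(L)}\big). \tag{3}$$
Give the first piece the *label* $1$, and the others the label $L$. There are at most $M$ pieces. A piece with label $L$ has spectrum in the ball of radius $\min\{bL,H\}$.

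### B.2 Recovery with an Unknown Spectrum

Let $\mathcal T(N,s)$ be the set of $1$-periodic trigonometric polynomials whose frequencies lie in some union of $N$ $s$-sets. The sets may depend on the polynomial.

We use the restricted isometry theorem in the following form (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). Let $\Gamma\subset\mathbb Z^D$ be finite with $|\Gamma|\ge3$, let $s'\ge1$, and let $0<\tau<1$. There is a multiset $Z\subset Q$ of at most $C\tau^{-2}s'\log^4|\Gamma|$ points such that
$$(1-\tau)\|v\|_{L^2(Q)}^2\le\frac1{|Z|}\sum_{z\in Z}|v(z)|^2\le(1+\tau)\|v\|_{L^2(Q)}^2 \tag{4}$$
for every trigonometric polynomial $v$ with at most $s'$ frequencies, all in $\Gamma$.

**Lemma B.1.** *Fix $N\ge1$ and $\eta>0$. For each $s\ge1$, there is a set $Z\subset Q$ with $|Z|\le Cs^{1+\eta}$ such that*
$$\|v\|_\infty\le C\max_Z|v|\qquad\text{for all }v\in\mathcal T(N,s).$$
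*Here $C$ depends only on $D$, $N$ and $\eta$.*

*Proof.* Since $\mathcal T(N,s)$ increases with $s$, we may assume that $s$ is large. Put $\tau=s^{-\eta/3}$ and $T=\lceil3/\eta\rceil$.

Given $v$, add the unit ball to each of its $s$-sets, obtaining convex bodies $\Omega_1,\dots,\Omega_N$. Put
$$\Lambda_j(t)=t\Omega_j\cap\mathbb Z^D,\qquad U_i=\bigcup_j\Lambda_j(3^i).$$
A segment covered by $s$ unit balls has length at most $2s$. Together with the covering assumption, this gives $U_T\subset[-C_1s,C_1s]^D$ and $|U_T|\le C_1s$, with $C_1$ independent of $v$. Choose $Z$ satisfying (4) for this box and $s'=C_1s$. Then $|Z|\le Cs^{1+\eta}$, and $Z$ does not depend on $v$.

*Step 1: kernels.* By the usual volume argument, $9^D$ translates of $(t/2)\Omega_j$ cover $2t\Omega_j$. Differences of lattice points in one translate lie in $\Lambda_j(t)$. Hence
$$|\Lambda_j(2t)|\le9^D|\Lambda_j(t)|.$$
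Fix $0\le i<T$ and $t=3^i$. Write $e_\Lambda$ for the sum of the characters with frequencies in $\Lambda$, and set
$$\kappa_j=\frac{e_{\Lambda_j(2t)}\,e_{\Lambda_j(t)}}{|\Lambda_j(t)|}.$$
Its Fourier coefficients lie in $[0,1]$, equal one on $\Lambda_j(t)$, and vanish outside $\Lambda_j(3t)$. The Cauchy–Schwarz inequality and (4) give
$$\|\kappa_j\|_{L^1(Q)}\le3^D,\qquad\sup_y\frac1{|Z|}\sum_{z\in Z}|\kappa_j(y-z)|\le2\cdot3^D .$$

Define $\kappa$ by $1-\widehat\kappa=\prod_j(1-\widehat\kappa_j)$. Its coefficients lie in $[0,1]$, equal one on $U_i$, and vanish outside $U_{i+1}$. Expanding the product expresses $\kappa$ as a signed sum of periodic convolutions of the $\kappa_j$. Therefore the operator
$$P_iu=\frac1{|Z|}\sum_{z\in Z}u(z)\,\kappa(\cdot-z)$$
satisfies $\|P_iu\|_\infty\le A\max_Z|u|$, where $A=2(1+3^D)^N$.

*Step 2: iteration.* Let $v_0=v$ and $v_{i+1}=v_i-P_iv_i$. Then $v_i$ has frequencies in $U_i$. Let $W$ be the Gram matrix of the characters indexed by $U_T$, under the empirical measure on $Z$. By (4), $\|I-W\|\le\tau$. Since $\widehat\kappa=1$ on $U_i$,
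$$\widehat v_{i+1}=\widehat\kappa\cdot(I-W)\widehat v_i .$$
Thus $\|v_{i+1}\|_2\le\tau\|v_i\|_2$. For large $s$, it follows that
$$\|v_T\|_\infty\le(C_1s)^{1/2}\tau^T\|v\|_2\le\tfrac12\|v\|_\infty .$$
On the other hand, $\max_Z|v_i|\le(1+A)^i\max_Z|v|$, so
$$\|v-v_T\|_\infty\le\sum_{i<T}\|P_iv_i\|_\infty\le(1+A)^T\max_Z|v|.$$
The last two displays prove the claim. ∎

Given a constant $C_0\ge1$, call $G:Q\to\mathbb R$ *$s$-simple* if it is uniformly within $C_0\epsilon$ of a sum
$$v=\ell+v_1+\dots+v_N,\qquad N=\lceil C_0\rceil,$$
where $\ell$ is affine with coefficients bounded by $C_0$, and each $v_j$ has size $s$ and is bounded by $C_0$ on $\mathbb R^D$. In our applications $C_0$ is uniform over the class, so the algorithm may use it.

**Lemma B.2.** *There are at most $C(b^Ds)^{1+1/M}$ points of $Q$, and a rule mapping data at these points to a continuous function $\widetilde G$, with the following property. If $G$ is $s$-simple and the data are within $\epsilon$ of its values, then $|\widetilde G-G|\le C\epsilon$ on $Q/2$.*

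*Proof.* Fix a smooth $\chi$, supported in the interior of $Q$, with $0\le\chi\le1$ and $\chi=1$ on $Q/2$. Every Schwartz seminorm of $\chi-\chi^{(b)}$ decays faster than any power of $b$. Since $\epsilon=b^{-M\nu}$,
$$|\chi(z)-\chi^{(b)}(z)|\le C\epsilon(1+\|z\|)^{-D-2}.$$
Let $v$ be the sum approximating $G$, and put
$$V(z)=\sum_{l\in\mathbb Z^D}(\chi^{(b)}v)(z+l).$$
As $|v(z)|\le C(1+\|z\|)$, we have $|V-\chi G|\le C_2\epsilon$ on $Q$. The Fourier coefficients of $V$ are the values at integer points of the Fourier transform of $\chi^{(b)}v$. Multiplication by $\chi^{(b)}$ enlarges a spectrum by at most a ball of radius $b$, and $\ell$ has spectrum in $\{0\}$. Hence $V\in\mathcal T(N,s')$, with $s'=Cb^Ds$.

Take $Z$ from Lemma B.1 for $\mathcal T(2N,s')$ and $\eta=1/M$. Choose any $\widetilde V\in\mathcal T(N,s')$ that is within $(C_2+1)\epsilon$ of $\chi$ times the data on $Z$. If none exists, choose zero. Return $\widetilde G=\operatorname{Re}\widetilde V$.

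Under the hypotheses, $V$ is a feasible choice. So $\widetilde V-V\in\mathcal T(2N,s')$ is bounded by $C\epsilon$ on $Z$, and therefore everywhere. ∎

Below we always have $s\le C\delta^{-q}$, so this rule uses at most $Cb^qs$ evaluations.

### B.3 Local Expansion of a Network

For a periodized network and $c\in\mathbb R^D$, define $u_k$ by
$$h_k(c+rz)=h_k(c)+r\nabla h_k(c)\cdot z+\delta u_k(z). \tag{5}$$
Since $\nabla h_k$ is $(\beta-1)$-Hölder and $\delta=r^\beta$, we have $|u_k|\le C$ on $Q$.

**Lemma B.3.** *Suppose that every node has at most $w$ inputs. For every $k$ and every integer $1\le i<\nu$, the power $u_k^i$ is within $C\epsilon/\delta$ on $Q$ of a sum of at most $C$ functions. Each summand $v$ has a label $L\ge1$, has size $Cb^qL^w$, and satisfies*
$$\|v\|_{L^\infty(\mathbb R^D)}\le
\begin{cases}C,&L=1,\\ C\delta^{-1}(r/L)^\nu,&L>1.\end{cases}$$

*Proof. Step 1: a polynomial representation.* Let $a_k$ and $A_k$ be the value and the Jacobian at $c$ of the input map $x\mapsto(x_{I(k)},h_{J(k)}(x))$. Then $\|A_k\|\le C$. At $c+rz$, this input equals
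$$a_k+rA_kz+\delta U_k(z),\qquad U_k=(0,u_{J(k)}).$$
Expand $f_k$ around $a_k+rA_kz$. The Taylor remainder is $O(\delta^\nu)$, so on $Q$,
$$u_k(z)=\sum_{|\alpha|<\nu}\psi_{k,\alpha}(A_kz)\,U_k(z)^\alpha+O(\epsilon/\delta), \tag{6}$$
where
$$\psi_{k,0}(y)=\theta(y)\,\frac{f_k(a_k+ry)-f_k(a_k)-r\nabla f_k(a_k)\cdot y}{\delta},$$
$$\psi_{k,\alpha}(y)=\theta(y)\,\frac{\delta^{|\alpha|-1}}{\alpha!}\,\partial^\alpha f_k(a_k+ry),\qquad\alpha\ne0 .$$
Here $\theta$ is a fixed smooth, compactly supported cutoff equal to one on a ball containing every possible $A_kQ$.

All these functions are bounded by $C$. By induction on $k$, (6) shows that $u_k^i$ is within $C\epsilon/\delta$ of a polynomial in the functions $\psi_{j,\alpha}(A_jz)$, $j\le k$. This polynomial depends only on $k$, $i$, the graph and $\nu$. In particular, its degree does not depend on $M$.

*Step 2: approximation of one factor.* Put $H=r/\delta>1$ and $\sigma=r^\nu/\delta\le1$. Note that $\sigma H^{-\nu}=\epsilon/\delta$. We claim that $\psi=\psi_{k,\alpha}$ satisfies
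$$\|\psi-\psi^{(L)}\|_\infty\le C\sigma L^{-\nu},\qquad\min\{b,H\}\le L\le H. \tag{7}$$
Taylor expansion at $y=0$ gives $\psi=\theta P+\psi^\circ$, where $P$ is a polynomial of degree less than $\nu$ and
$$\|\psi^\circ\|_{C^{\nu-|\alpha|}}\le C\delta^{|\alpha|-1}r^{\nu-|\alpha|}.$$
The coefficients of $P$ are bounded. This is immediate for $\alpha\neq0$. For $\alpha=0$, we have $P=0$ if $\nu<2$, while for $\nu>2$ its coefficients are $O(r^2/\delta)=O(1)$.

By (2), the contribution of $\psi^\circ$ to (7) is at most
$$C\delta^{|\alpha|-1}(r/L)^{\nu-|\alpha|}=C\sigma L^{-\nu}(L/H)^{|\alpha|}\le C\sigma L^{-\nu}.$$
The contribution of $\theta P$ is at most $C_\mu L^{-\mu}$ for every $\mu$. Since $\min\{b,H\}$ is a fixed positive power of $1/\delta$, a large enough $\mu$ makes this at most $C\epsilon/\delta\le C\sigma L^{-\nu}$. This proves (7).

*Step 3: products.* Replace every factor $\psi$ in Step 1 by $\psi^{(H)}$. By (7), the total error is $O(\epsilon/\delta)$. Decompose each factor by (3). A piece with label $L$, composed with $A_j$, has size $C(bL)^w$. It is bounded by $C$ if $L=1$, and by $C\sigma L^{-\nu}$ otherwise.

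Multiply out, and label each product by the product of its labels. There are at most $C$ products, each with at most $q$ factors. The size bound follows by multiplying sizes. The uniform bound follows from $\sigma\le1$. ∎

*Proof of the upper bound in Theorem 2.* Periodize the network. Apply (5) and Lemma B.3 with $k=K$ and $i=1$. A summand with label $L>r/\delta$ contributes at most $C(r/L)^\nu\le C\epsilon$ to $g$, and can be discarded. Hence $z\mapsto g(c+rz)$ is $s$-simple for every $c$, with $s=Cb^q(r/\delta)^w$.

Apply Lemma B.2 at each $c\in(r/2)\mathbb Z^D\cap[0,1)^D$. The cubes $c+rQ/2$ cover the torus, so this recovers $g$ everywhere to accuracy $C\epsilon$. One further evaluation, at a point where the largest reconstructed value is attained, gives regret $C\epsilon$. The number of evaluations is at most
$$Cb^q\,r^{-D}(r/\delta)^w=Cb^q\,\delta^{-w-(D-w)/\beta}.$$
∎

## C Proof of the Upper Bound in Theorem 1

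We keep the conventions of §B.1. We first show that every value of a hidden node is attained at a location that is cheap to search. We then optimize one block, and finally join the blocks.

For $m\ge1$ and $\rho\in\{r/2,r,2r,\dots,1\}$, let $\mathcal C_\rho$ consist of the points of $(r/2)\mathbb Z^m$, modulo $\mathbb Z^m$, with at least $m-1$ coordinates in $\rho\mathbb Z$. Then
$$|\mathcal C_\rho|\le2m\,\rho^{1-m}r^{-1}. \tag{8}$$

**Lemma C.1.** *Let $Y$ be $1$-periodic on $\mathbb R^m$, with $\|\nabla Y(x)\|_\infty\le C_3$ and $\|\nabla Y(x)-\nabla Y(x')\|_\infty\le C_3\|x-x'\|_\infty^{\beta-1}$. For every $x^*$, there are a scale $\rho$, a point $c\in\mathcal C_\rho$ and a point $x$ such that*
$$Y(x)=Y(x^*),\qquad\|x-c\|_\infty\le r/4,\qquad\|\nabla Y(c)\|_\infty\le C\rho^{\beta-1}.$$

*Proof.* Put $\gamma=\|\nabla Y(x^*)\|_\infty$. Call $\rho$ admissible if $C_3(3m\rho)^{\beta-1}\le\gamma/2$. If no scale is admissible, then $\gamma\le Cr^{\beta-1}$. In that case take $\rho=r/2$ and $x=x^*$, and let $c$ be a nearest grid point.

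Otherwise take the largest admissible $\rho$. Then $\gamma\le C\rho^{\beta-1}$, by maximality if $\rho<1$ and by $\gamma\le C_3$ if $\rho=1$. Choose $i$ with $|\partial_iY(x^*)|=\gamma$. On the cube of radius $3m\rho$ around $x^*$, all partial derivatives have magnitude at most $3\gamma/2$, and $\partial_iY$ has constant sign and magnitude at least $\gamma/2$.

Round all coordinates of $x^*$ other than the $i$th to $\rho\mathbb Z$. This changes $Y$ by at most $3m\rho\gamma/2$. Moving the $i$th coordinate by $3m\rho$ in the two directions then raises and lowers $Y$, respectively, by at least that amount. The intermediate value theorem gives a point $x$ on this segment with $Y(x)=Y(x^*)$.

Round the $i$th coordinate of $x$ to $(r/2)\mathbb Z$ to obtain $c\in\mathcal C_\rho$. Finally,
$$\|\nabla Y(c)\|_\infty\le3\gamma/2+C_3r^{\beta-1}\le C\rho^{\beta-1}.$$
∎

**Proposition C.1.** *Let $g(x,t)=f(t,Y(x))$, with $x\in[0,1]^m$, $t\in[0,1]^p$ and $m,p\ge1$. Suppose that $Y$ is computed by a network with at most $2p$ inputs per node, and that these nodes and $f$ have bounded $C^\nu$ norms. Put $d=p+\max\{1,m/\beta\}$. A deterministic algorithm finds a point whose value is within $C\epsilon$ of $\max g$ using at most $Cb^q\delta^{-d}$ evaluations of $g$. This remains true if each evaluation has an arbitrary error of magnitude at most $\epsilon$.*

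*Proof.* Periodize the network.

*Step 1: local complexity.* Suppose that $c$ satisfies the gradient bound of Lemma C.1 at scale $\rho$. We claim that, for each $t_0$, the function
$$G(z,t)=g(c+rz,\ t_0+t),\qquad(z,t)\in Q\subset\mathbb R^{m+p},$$
is $s_\rho$-simple, where
$$s_\rho=Cb^q\delta^{-p}(\rho/r)^{\beta-1}. \tag{9}$$
Note that $t$ has not been rescaled.

Write $Y(c+rz)=\ell(z)+\delta u(z)$ as in (5), with $\ell(z)=Y(c)+r\nabla Y(c)\cdot z$. Taylor expansion in the last argument of $f$ gives
$$G(z,t)=\sum_{0\le i<\nu}F_i\big(t_0+t,\ell(z)\big)\,u(z)^i+O(\epsilon),\qquad F_i=\frac{\delta^i}{i!}\,\partial_y^if .$$
We have $\|F_i\|_{C^{\nu-i}}\le C\delta^i$. By (2), replacing $F_i$ by $F_i^{(1/\delta)}$ costs $O(\epsilon)$. Decompose it by (3). A piece with label $\lambda\in[1,1/\delta)$ is bounded by $C\delta^i\lambda^{i-\nu}$. After the affine substitution, its spectrum lies in
$$\big\{(\zeta r\nabla Y(c),\ \xi):\ |\zeta|\le1/\delta,\ \|\xi\|_2\le b\lambda\big\}.$$
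Since $r/\delta=r^{1-\beta}$ and $\rho\ge r/2$, it has size $C(b\lambda)^p(\rho/r)^{\beta-1}$.

For $i\ge1$, replace $u^i$ by the sum from Lemma B.3 with $w=2p$. This costs $O(\delta^i\epsilon/\delta)=O(\epsilon)$. For $i=0$, give the constant $u^0=1$ the label $1$. We obtain at most $C$ bounded products. A product with labels $\lambda$ and $L$ has size
$$Cb^q(\lambda L^2)^p(\rho/r)^{\beta-1}.$$
This is at most (9) if $\lambda L^2\le1/\delta$.

Suppose instead that $\lambda L^2>1/\delta$. Then $L>1$ and $i\ge1$. Using $\delta\lambda\le1$, $\lambda\ge1$ and $\beta=\min\{\nu,2\}$, we find
$$L>(\delta\lambda)^{-1/2}\ge(\delta\lambda)^{-(1-1/\beta)}=\frac r\delta\,\lambda^{-(1-1/\beta)}\ge\frac r\delta\,\lambda^{-(1-1/\nu)}.$$
The product is therefore bounded by
$$C\delta^i\lambda^{i-\nu}\cdot\delta^{-1}(r/L)^\nu\le C(\delta\lambda)^{i-1}\delta^\nu\le C\epsilon,$$
and can be discarded. This proves the claim.

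*Step 2: the algorithm.* For every scale $\rho$, every $c\in\mathcal C_\rho$ and every $t_0\in\{0,1/2\}^p$, apply the rule of Lemma B.2 to $G$ with $s=s_\rho$. We do this whether or not the gradient bound holds at $c$. Each reconstruction nominates one of its maximizers over $Q/2$. Evaluate all nominees and return the one with the largest reported value.

Let $(x^*,t^*)$ maximize $g$. Lemma C.1 provides $\rho$, $c$ and $x$ with $Y(x)=Y(x^*)$, so $(x,t^*)$ also maximizes $g$. For a suitable $t_0$, this point lies in the region parametrized by $Q/2$, modulo periods. By Step 1, the corresponding reconstruction is accurate to $C\epsilon$ there, so its nominee is within $C\epsilon$ of optimal. The final comparison loses at most $2\epsilon$, whatever the other reconstructions do.

*Step 3: the cost.* By (8) and (9), scale $\rho$ uses at most
$$Cb^q\,\rho^{1-m}r^{-1}\,\delta^{-p}(\rho/r)^{\beta-1}=Cb^q\,\delta^{-p-1}\rho^{\beta-m}$$
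evaluations. If $m\le\beta$, this is at most $Cb^q\delta^{-p-1}$. If $m>\beta$, it is largest at $\rho=r/2$, where it is at most $Cb^q\delta^{-p-m/\beta}$. The number of scales is $O(\log(1/r))\le Cb$, which completes the proof. ∎

*Proof of the upper bound in Theorem 1.* We work in the original coordinates. By induction on $j$, we find two settings of $(x_1,\dots,x_{k_j})$ at which $h_{k_j}$ is within $C\epsilon$ of its minimum and of its maximum. Later decision variables do not affect this node and are set arbitrarily. Every node has at most $p+1\le2p$ inputs.

For $j=1$, apply Proposition C.1 to $h_{k_1}$ and $-h_{k_1}$, with $m=m_1$. If $k_1=1$, first add an unused parent with one dummy decision variable. The resulting exponent is $p+1\le d(S)$.

Let $j>1$. Denote the settings found for the preceding observed node by $x^-$ and $x^+$, and its observed values there by $y^-$ and $y^+$. For $\xi\in[0,1]$, let $G_j(\xi,x_{k_{j-1}+1},\dots,x_{k_j})$ be the output of block $j$ when its incoming value is
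$$y(\xi)=y^-+\xi(y^+-y^-).$$
Regard $y(\xi)$, smoothly cut off outside $[0,1]$, as an additional node. Then $G_j$ satisfies the assumptions of Proposition C.1 with $m=m_j$.

We can simulate evaluations of $G_j$ as follows. The function $h_{k_{j-1}}$ is observed and is Lipschitz on the segment from $x^-$ to $x^+$, and $y(\xi)$ lies between its endpoint values. The block is also Lipschitz in its incoming value. So $O(\log(1/\epsilon))$ bisection steps on this segment find a setting at which the block's output is within $\epsilon$ of the requested value of $G_j$.

Apply Proposition C.1 to $G_j$ and $-G_j$ with these simulated evaluations. Realize and evaluate the two returned points by the same procedure. By the induction hypothesis, the interval with endpoints $y^-$ and $y^+$ lies in the range of $h_{k_{j-1}}$, and every point of that range is within $C\epsilon$ of this interval. The extreme values of $G_j$ are therefore within $C\epsilon$ of those of $h_{k_j}$. This completes the induction.

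At the last block we obtain an evaluated point with regret at most $C\epsilon$. The total number of evaluations is at most
$$Cb^q\log(1/\epsilon)\sum_j\delta^{-p-\max\{1,m_j/\beta\}}\le Cb^{q+1}\delta^{-d(S)} .$$
By §B.1, the effective dimension is at most $d(S)$. ∎
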